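\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\inp}[1]{\left\langle#1\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Shifted Quasi-Newton Subspace Trust Region Algorithm for Box-Constrained Min-Max Problems with Singular Jacobians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quasi-Newton subspace trust region (QNSTR) algorithm of Qiu, Jiang and Chen finds a stationary point of a smoothed least squares reformulation of a nonconvex-nonconcave min-max problem over a box. This point is guaranteed to be approximately stationary for the min-max problem when the generalized Jacobian of the natural residual is nonsingular. We replace nonsingularity by a weaker condition: the generalized Jacobian need only become nonsingular after some scalar shift. In spectral terms, two bands of eigenvalues have to be separated, but not necessarily by zero. We propose a shifted QNSTR algorithm which finds a suitable shift by itself. It computes an $\epsilon$-first-order stationary point with $O(\sigma^{-2}\epsilon^{-2})$ function and gradient evaluations, where $\sigma$ bounds the singular values of the shifted matrices from below. The bound is independent of the dimension and requires no smoothness beyond a Lipschitz gradient. The result covers problems whose least squares reformulation has spurious local minimizers, and all problems in which the stationary points of one player are nondegenerate, without strict complementarity.
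\end{abstract}

\section{Introduction}

The training of generative adversarial networks and of other adversarial models leads, after sample average approximation, to the problem
\begin{equation}\label{minmax}
\min_{x\in X}\max_{y\in Y} f(x,y),
\end{equation}
where $X\subset\R^n$ and $Y\subset\R^m$ are bounded closed boxes with nonempty interior and $f$ is smooth, with no convexity or concavity. Put $z=(x,y)$, $Z=X\times Y$ and $H=(\nabla_xf,-\nabla_yf)$. The first-order stationary points of \eqref{minmax} are the solutions of the nonmonotone variational inequality $0\in H(z)+\mathcal N_Z(z)$. For any $\tau>0$, they are also the zeros of the natural residual
\begin{equation}\label{residual}
F_\tau(z):=z-\Pi(z-\tau H(z)),
\end{equation}
where $\Pi$ is the projection onto $Z$. Changing $\tau$ amounts to multiplying $f$ by a positive constant.

Qiu, Jiang and Chen \cite{QJC} smooth $F_1$ and minimize its squared norm by the QNSTR algorithm. Their main theorem states that the gradients of the smoothed least squares function tend to zero. A limit point is an $\epsilon$-first-order stationary point of \eqref{minmax} if the generalized Jacobian of the residual is nonsingular there and the smoothing parameter is small enough. No rate is given, and the proof uses the Lipschitz continuity of the least squares gradient, which involves third derivatives of $f$. When the Jacobian is singular, the algorithm can stop at a local minimizer with a large residual.

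Some assumption is unavoidable. Bernasconi, Castiglioni, Celli and Hollender \cite{BCCH} proved that, in general, stationary points of \eqref{minmax} cannot be found with a number of queries polynomial in the dimension and $1/\epsilon$. Polynomial bounds are known under concavity in $y$ \cite{LJJ}, Polyak-\L ojasiewicz conditions \cite{YKH}, weak Minty conditions \cite{DDJ} and interaction dominance \cite{GLWM}. The recent complexity analysis of subspace methods in \cite{KSB} assumes monotonicity. For unconstrained problems with a Lipschitz and uniformly nonsingular Jacobian, gradient descent on $\norm{H}^2$ converges linearly \cite{ALW}.

The closest work we know is that of Dong, Yao and Zhang \cite{DYZ}. They add to $f$ a multiple of a regularized gap function of the maximizing player. Under a compactness assumption, they obtain $\widetilde O(\epsilon^{-2})$ gradient evaluations for unconstrained problems in which $\nabla_yf(x,\cdot)$ is locally inverse Lipschitz near its zeros. Their analysis also covers one strongly convex constraint on $y$ under strict complementarity.

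We improve the convergence theorem of \cite{QJC} in three respects. (i) We construct explicit merit functions $R_\lambda$, indexed by a shift $\lambda$, on which the QNSTR iteration converges globally as soon as $\nabla f$ is Lipschitz. The function $R_0$ approximates the least squares function and has the same zeros. (ii) We let $\lambda$ move away from zero whenever the iteration stalls. The resulting algorithm finds an $\epsilon$-first-order stationary point if the shifted Jacobians are nonsingular for a single value of $\lambda$, which need not be known. The nonsingularity used in \cite{QJC} corresponds to $\lambda=0$. (iii) We prove the dimension-free evaluation bound $O(\sigma^{-2}\epsilon^{-2})$. One consequence is a bound of the type in \cite{DYZ} with box constraints on both players, without strict complementarity and without a logarithmic factor.

Several ideas behind $R_\lambda$ have earlier sources. Combining a function with a squared norm of its gradient underlies the exact augmented Lagrangians of \cite{DG} and \cite[Chapter 4]{Ber}, and was used to search for saddle points in \cite{DWPH}. Replacing the squared norm by a difference of function values appears in \cite{RCJ,DYZ}. Our treatment of the projection is modeled on the forward-backward envelope \cite{PB}.

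Section \ref{sec2} introduces the shifted Jacobians. Section \ref{sec3} contains the merit function, the algorithm and the main theorem. Section \ref{sec4} applies the theorem to problems with singular Jacobians, and Section \ref{sec5} concludes. The longer proofs are in two appendices.

\textbf{Notations.} Norms are Euclidean or spectral. We write $[a,b]$ for a line segment, $\co$ for the convex hull, $\partial$ for the Clarke generalized Jacobian and $\mathcal N_Z$ for the normal cone. For a set $\mathcal A$ of square matrices, $\sigma_{\min}(\mathcal A)$ is the infimum of their smallest singular values. Finally, $S:=\diag(I_n,-I_m)$ and $\Omega:=\max_Zf-\min_Zf$.

\section{First-order stationarity and shifted Jacobians}\label{sec2}

Throughout, $\nabla f$ is $\ell$-Lipschitz on $\R^{n+m}$. A twice continuously differentiable objective, as in \cite{QJC}, has this property after multiplication by a smooth cutoff equal to one on a neighborhood of $Z$, which does not change \eqref{minmax}. We use the notion of approximate solution from \cite{QJC}.

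\begin{definition}
An \emph{$\epsilon$-first-order stationary point} of \eqref{minmax} is a point $z$ with $\norm{F_1(z)}\le\epsilon$.
\end{definition}

The following well-known comparison allows us to work with a small $\tau$.

\begin{lemma}\label{lem-scale}
If $0<\tau\le1$, then $\norm{F_1(z)}\le\norm{F_\tau(z)}/\tau$ for all $z$. The same holds for the $x$-part and the $y$-part separately.
\end{lemma}

\begin{proof}
Let $a=F_\tau(z)$ and $b=F_1(z)$. Then $a/\tau-H(z)\in\mathcal N_Z(z-a)$ and $b-H(z)\in\mathcal N_Z(z-b)$. Monotonicity of the normal cone gives $\inp{a/\tau-b,b-a}\ge0$. By the Cauchy-Schwarz inequality, $(\norm b-\norm a)(\norm b-\norm a/\tau)\le0$. The argument applies to $X$ and $Y$ separately as well.
\end{proof}

From now on we fix $0<\tau\le\min\{1,1/(20\ell)\}$ and write
\[
h:=\tau H=\tau S\nabla f,\qquad q(z):=z-h(z),\qquad F:=F_\tau,\qquad r:=\tfrac12\norm F^2 .
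\]
Since $\dist(z,Z)\le\norm{F(z)}$, the level sets of $r$ are compact. A \emph{shift} is a number $\lambda\in[-\frac1{10},\frac1{10}]$.

\begin{definition}
The \emph{shifted residual} is $G_\lambda:=F+\lambda Sq$. With
\[
J_\lambda(D,M):=I-(D-\lambda S)(I-M),
\]
the set of \emph{shifted Jacobians} at $z$ is $\J_\lambda(z):=\{J_\lambda(D,M):D\in\partial\Pi(q(z)),\ M\in\partial h(z)\}$.
\end{definition}

If $f$ is twice continuously differentiable, then $\J_0(z)$ is the componentwise generalized Jacobian $\partial_CF(z)$ used in \cite{QJC}.

The generalized Jacobian of a Lipschitz map is upper semicontinuous with compact convex values, and satisfies a mean value theorem \cite[Propositions 2.6.2 and 2.6.5]{Cla}. Thus, for any $a$ and $b$, there are $D\in\co\partial\Pi([a,b])$ and $M\in\co\partial h([a,b])$ with
\begin{equation}\label{mv}
\Pi(a)-\Pi(b)=D(a-b),\qquad h(a)-h(b)=M(a-b).
\end{equation}
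Because the Hessian of $f$ is symmetric wherever it exists, all such matrices satisfy
\begin{equation}\label{sym}
D\text{ is diagonal},\qquad 0\preceq D\preceq I,\qquad \norm M\le0.05,\qquad SMS=M^\top .
\end{equation}
Consequently,
\begin{equation}\label{Jnorm}
\norm{J_0(D,M)}\le1.05,\qquad \norm{J_\lambda(D,M)-J_{\lambda'}(D,M)}\le1.05|\lambda-\lambda'| .
\end{equation}
By \eqref{mv}, $G_\lambda(a)-G_\lambda(b)=J_\lambda(D,M)(a-b)$ with $D\in\co\partial\Pi([q(a),q(b)])$ and $M\in\co\partial h([a,b])$. In particular, $q$ and $F$ are $1.05$-Lipschitz and $G_\lambda$ is $1.2$-Lipschitz.

The next lemma turns pointwise nonsingularity into an estimate between two points. Its proof is the classical continuation of a local inverse, as in \cite{John}.

\begin{lemma}\label{lem-inverse}
Let $0<\sigma\le1$ and $t>0$. If $\sigma_{\min}(\J_\lambda(u))\ge\sigma$ for all $u$ with $\norm{u-z}<t$, then
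\[
\norm{G_\lambda(z')-G_\lambda(z)}\ge\sigma\norm{z'-z}\qquad\text{whenever }1.2\norm{z'-z}<\sigma t .
\]
\end{lemma}

\begin{proof}
Write $G=G_\lambda$ and let $U$ be the open ball of radius $t$ about $z$. By the mean value formula and upper semicontinuity, for each $\sigma'<\sigma$ every point of $U$ has a neighborhood on which $\norm{G(a)-G(b)}\ge\sigma'\norm{a-b}$. By invariance of domain, $G$ is a local homeomorphism on $U$. Hence two continuous $U$-valued right inverses of $G$ on a connected set coincide if they agree at one point.

Consider a continuous $U$-valued right inverse $\psi$ on an open ball about $G(z)$, with $\psi(G(z))=z$. One exists for small radii. It is locally $1/\sigma'$-Lipschitz for every $\sigma'<\sigma$, and therefore $1/\sigma$-Lipschitz. By uniqueness there is a largest radius $s\le\sigma t$ for which $\psi$ exists.

Suppose that $s<\sigma t$. Then $\psi$ extends continuously to the closed ball $B$ of radius $s$, with values in $U$. About each boundary point $p$ of $B$, choose an open ball carrying a local inverse with value $\psi(p)$ at $p$. This inverse agrees with $\psi$ on the intersection of its domain with $B$. If two of these balls meet, they share a point of the segment between their centers. That point lies in $B$, so the two inverses agree on the overlap. By compactness, gluing extends $\psi$ to a larger ball, a contradiction. Thus $s=\sigma t$.

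The segment $[z,z']$ lies in $U$ and is mapped by $G$ into the domain of $\psi$. The set of its points $u$ with $\psi(G(u))=u$ is nonempty, relatively open and closed. Therefore $z'=\psi(G(z'))$, and the Lipschitz bound for $\psi$ gives the claim.
\end{proof}

\section{The shifted QNSTR algorithm and its convergence analysis}\label{sec3}

To motivate the construction, ignore the constraints, let $f$ be twice differentiable and take $\tau=1$. Then
\[
\nabla(r+\lambda f)=(\nabla^2f+\lambda I)\nabla f .
\]
A descent method for $r+\lambda f$ can therefore stall away from a solution only where $-\lambda$ is an eigenvalue of the Hessian. On a bounded box, the term $\lambda f$ changes the available decrease by a bounded amount. We need a version of $r+\lambda f$ that accounts for the projection and whose descent estimate involves neither third derivatives nor a smoothing parameter of order $\epsilon$.

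\subsection{Smoothing approximation}

Define the continuously differentiable function
\[
\Phi(w,v):=\tau f(v)-\tfrac12\inp{S(v-w),v-w}+\tfrac12\inp{S(w-\Pi(w)),w-\Pi(w)} .
\]
Fix $0<\mu\le\frac1{20}$. For a shift $\lambda$ and a point $z$, set $\theta:=1-\lambda\mu$ and
\begin{gather}
w:=q(z)+\mu SF(z),\qquad \hat z:=\theta F(z)+\Pi(w),\qquad g_\lambda(z):=\frac1\mu S\big(w-q(\hat z)\big),\label{def-g}\\
R_\lambda(z):=\frac{\Phi(w,\hat z)-\theta\,\Phi(q(z),z)}{\mu}-\theta\,r(z)+\frac\mu2\inp{Sg_\lambda(z),g_\lambda(z)} .\label{def-R}
\end{gather}
Both $R_\lambda(z)$ and $g_\lambda(z)$ are obtained from $f$ and $\nabla f$ at the two points $z$ and $\hat z$. The function $R_\lambda$ need not be differentiable, but $g_\lambda$ can be used in place of its gradient.

\begin{lemma}\label{lem-merit}
Let $\lambda,\lambda'$ be shifts, $z\in\R^{n+m}$ and $p:=\Pi(q(z))\in Z$.
\begin{itemize}
\item[(i)] $g_\lambda(z)=J_\lambda(D,M)^\top F(z)$ for some $D\in\co\partial\Pi([q(z),w])$ and $M\in\co\partial h([z,\hat z])$. Both segments have length at most $1.1\mu\norm{F(z)}$.
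\item[(ii)] The map $g_\lambda$ is $(4/\mu)$-Lipschitz, and for all $s\in\R^{n+m}$,
\[
|R_\lambda(z+s)-R_\lambda(z)-\inp{g_\lambda(z),s}|\le\frac14\norm{g_\lambda(z)}\norm s+\frac5{2\mu}\norm s^2 .
\]
\item[(iii)] We have
\begin{align*}
|R_{\lambda'}(z)-R_\lambda(z)-(\lambda'-\lambda)\tau f(p)|&\le1.2|\lambda'-\lambda|\,r(z),\\
|R_\lambda(z)-r(z)-\lambda\tau f(p)|&\le(5.2\mu+1.2|\lambda|)\,r(z)\le0.4\,r(z).
\end{align*}
\item[(iv)] Let $0<\sigma\le\frac12$ and $F(z)\ne0$. If $\sigma_{\min}(\J_\lambda(u))\ge\sigma$ whenever $\norm{u-z}<2\mu\norm{F(z)}/\sigma$, then $\norm{g_\lambda(z)}>\frac\sigma2\norm{F(z)}$.
\end{itemize}
\end{lemma}

This lemma is proved in Appendix \ref{appA}. The errors in (iii) are proportional to $r(z)$, so they vanish at solutions even when $\mu$ is a fixed constant.

\subsection{The shifted QNSTR algorithm}

For a fixed shift we use the iteration of \cite{QJC}, with $R_\lambda$ as the objective and $g_k:=g_\lambda(z_k)$ as the gradient. Choose a matrix $V_k$ with $L$ orthonormal columns whose span contains $g_k$, and a symmetric matrix $Q_k$ with $\norm{Q_k}\le\Gamma$, where $\Gamma>0$ is fixed. The trial step is $V_k\alpha_k$, where $\alpha_k$ solves
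\begin{equation}\label{sub}
\min_{\alpha\in\R^L}\ m_k(\alpha):=g_k^\top V_k\alpha+\tfrac12\alpha^\top Q_k\alpha\qquad\text{s.t.}\quad\norm\alpha\le\Delta_k .
\end{equation}
For example, the subspace may be spanned by $g_k$ and the most recent steps. The matrix $Q_k$ may be the restriction to it of the structured quasi-Newton matrix of \cite{QJC}, or of a BFGS matrix, reset whenever its norm exceeds $\Gamma$. The remaining parameters satisfy
\[
0<\beta_1<1<\beta_2,\qquad 0<\eta<\zeta_1\le\tfrac14,\qquad \zeta_1<\zeta_2\le1 .
\]

\begin{algorithm}[ht]
\caption{One QNSTR stage}\label{alg1}
\textbf{Input:} a shift $\lambda$, a point $z_0$, tolerances $\delta,\epsilon\ge0$. Set $\Delta_0=\norm{F(z_0)}$ and choose $\bar\Delta\ge\Delta_0$.
\begin{algorithmic}[1]
\For{$k=0,1,\dots$}
\State If $\norm{F(z_k)}\le\tau\epsilon$, return $z_k$ with status \emph{solved}.
\State If $\norm{g_k}\le\delta\norm{F(z_k)}$, return $z_k$ with status \emph{stalled}.
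\State Solve \eqref{sub} and compute $\rho_k=\big(R_\lambda(z_k+V_k\alpha_k)-R_\lambda(z_k)\big)/m_k(\alpha_k)$.
\State Set $\Delta_{k+1}=\beta_1\Delta_k$ if $\rho_k<\zeta_1$. Set $\Delta_{k+1}=\min\{\beta_2\Delta_k,\bar\Delta\}$ if $\rho_k\ge\zeta_2$ and $\norm{\alpha_k}=\Delta_k$. Otherwise set $\Delta_{k+1}=\Delta_k$.
\State Set $z_{k+1}=z_k+V_k\alpha_k$ if $\rho_k>\eta$, and $z_{k+1}=z_k$ otherwise.
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg2} begins with $\lambda=0$, that is, with the least squares problem. When a stage stalls, it changes the shift slightly and continues from the same point. We call one execution of its innermost loop a \emph{sweep}.

\begin{algorithm}[ht]
\caption{The shifted QNSTR algorithm}\label{alg2}
\textbf{Input:} $z^0\in Z$ and $\epsilon>0$.
\begin{algorithmic}[1]
\For{$j=0,1,\dots$}
\For{$\varsigma=+1,-1$}
\State Set $\delta=2^{-j}/10$ and $z=z^0$.
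\For{$i=0,1,\dots,2^j$}
\State Run Algorithm \ref{alg1} from $z$ with $\lambda=\varsigma i\delta$, and replace $z$ by its output.
\State If the status is \emph{solved}, return $z$.
\EndFor
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The residual level relevant to the shift $\lambda$ is
\[
\omega(\lambda):=\big(3\norm{F(z^0)}^2+5|\lambda|\tau\Omega\big)^{1/2}.
\]
Below, $C$ denotes constants depending only on $\beta_1,\beta_2,\zeta_1$ and $\Gamma$.

\begin{theorem}\label{main}
Let $X$ and $Y$ be bounded boxes and let $\nabla f$ be $\ell$-Lipschitz. Let $0<\tau\le\min\{1,1/(20\ell)\}$, $0<\mu\le\frac1{20}$ and $\epsilon>0$, and let $z^0\in Z$ satisfy $\norm{F(z^0)}>\tau\epsilon$.
\begin{itemize}
\item[(i)] For every shift, Algorithm \ref{alg1} started at $z^0$ with both tolerances zero either stops with $g_k=0$ or satisfies $\lim_{k\to\infty}\norm{g_k}=0$. For each $\gamma>0$, it reaches $\norm{g_k}\le\gamma$ within $C\tau\Omega/(\mu\gamma^2)$ iterations.
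\item[(ii)] Suppose that there is a shift $\lambda^*$ such that $J^\top F(z)\ne0$ whenever $J\in\J_{\lambda^*}(z)$ and $\tau\epsilon\le\norm{F(z)}\le\omega(\lambda^*)$. Then, for every sufficiently small $\mu$, Algorithm \ref{alg2} returns an $\epsilon$-first-order stationary point of \eqref{minmax}.
\item[(iii)] Suppose that there are a shift $\lambda^*$ and $\sigma\in(0,1]$ such that
\begin{equation}\label{hyp}
\sigma_{\min}(\J_{\lambda^*}(z))\ge\sigma\qquad\text{whenever }\norm{F(z)}\le(1+5\mu/\sigma)\,\omega(\lambda^*).
\end{equation}
Then Algorithm \ref{alg2} returns an $\epsilon$-first-order stationary point of \eqref{minmax} after at most
\[
\frac{C\,\Omega}{\mu\,\tau\,\sigma^2\epsilon^2}
\]
evaluations of $f$ and $\nabla f$.
\end{itemize}
\end{theorem}

We prove the theorem in Appendix \ref{appB}.

\begin{remark}
The algorithm uses none of $\lambda^*$, $\sigma$ and $\Omega$. For $\ell\ge\frac1{20}$, the choice $\tau=1/(20\ell)$ and $\mu=\frac1{20}$ gives the bound $O(\ell\Omega\sigma^{-2}\epsilon^{-2})$. This is $\sigma^{-2}$ times the usual bound for the projected gradient method in nonconvex minimization. If no upper bound $\ell$ is available, one can run copies with $\tau=2^{-l}$, $l=1,2,\dots$, and give the $l$-th copy a share of the evaluations proportional to $l^{-2}$. Any output is valid by Lemma \ref{lem-scale}, and the bound for an admissible $\tau=2^{-l}$ is multiplied by $O(l^2)$.
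\end{remark}

\begin{remark}
For $\lambda=0$, part (i) is the counterpart of the theorem of \cite{QJC}, with a rate and under a weaker smoothness assumption. Indeed, by Lemma \ref{lem-merit}(i), $g_k$ is the least squares gradient formed with a locally averaged Jacobian. For $\lambda^*\ne0$, parts (ii) and (iii) allow the matrices in $\J_0(z)$ to be singular.
\end{remark}

\section{Problems with singular Jacobians}\label{sec4}

\subsection{Separated spectral bands}

For $D\in\partial\Pi(q(z))$ and $M\in\partial h(z)$, let
\[
K:=S\big((I-M)^{-1}-D\big)=S(I-D)+SM(I-M)^{-1}.
\]
By \eqref{sym}, $K$ is symmetric and its last summand has norm at most $\frac1{19}$. If $f$ is twice continuously differentiable and $q(z)$ is interior to $Z$, then $K=\tau\nabla^2f(z)+O(\tau^2\ell^2)$. Order the eigenvalues as $\kappa_1\le\dots\le\kappa_{n+m}$ and put
\[
a_-:=\sup\kappa_m,\qquad a_+:=\inf\kappa_{m+1},
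\]
where $z\in\R^{n+m}$, $D$ and $M$ vary. Thus $a_-$ is the top of the band formed by the $m$ lower eigenvalues, and $a_+$ is the bottom of the band formed by the $n$ upper ones.

\begin{corollary}\label{cor-band}
If $a_-<a_+$, then Algorithm \ref{alg2} with $\mu=\frac1{20}$ finds an $\epsilon$-first-order stationary point from any $z^0\in Z$ with at most $1+C\Omega/\big(\tau(a_+-a_-)^2\epsilon^2\big)$ evaluations.
\end{corollary}

\begin{proof}
The matrix $S(I-D)$ has $m$ nonpositive and $n$ nonnegative diagonal entries, so $a_-\le\frac1{19}$ and $a_+\ge-\frac1{19}$. Since $h$ is a contraction, $q$ is onto, and $D=I$ occurs at some point. There $\norm K\le\frac1{19}$. Hence $|a_\pm|\le\frac1{19}$, and $\lambda^*=-(a_-+a_+)/2$ is a shift. The identity
\[
J_\lambda(D,M)=S(K+\lambda I)(I-M)
\]
shows that \eqref{hyp} holds on the whole space with $\sigma=(a_+-a_-)/3$.
\end{proof}

Uniform nonsingularity of $\J_0$ on $\R^{n+m}$ is the special case $a_-<0<a_+$. Indeed, it forces the number of negative eigenvalues of $K$ to be constant, by convexity and upper semicontinuity of the generalized Jacobians, and this number is $m$ where $D=0$. Corollary \ref{cor-band} allows all the eigenvalues of one band to cross zero.

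\subsection{One nondegenerate player}

Write $F=(F^x,F^y)$. The equation $F^y(x,y)=0$ says that $y$ is stationary for the maximization of $f(x,\cdot)$ over $Y$.

\begin{corollary}\label{cor-player}
Suppose that, at every $z\in Z$ with $F^y(z)=0$, the lower right $m\times m$ block of every matrix in $\J_0(z)$ is nonsingular. Then an $\epsilon$-first-order stationary point of \eqref{minmax} is found with $O(\epsilon^{-2})$ evaluations by Algorithm \ref{alg2}, for a scaling of $x$, a starting point and a value of $\mu$ that do not depend on $\epsilon$.
\end{corollary}

\begin{proof}
By compactness and upper semicontinuity, there is $a\in(0,1]$ such that the singular values of these blocks are at least $a$ whenever $\dist(x,X)\le a$ and $\norm{F^y(z)}\le a$. Set
\[
\lambda^*=\frac{a^2}{100(1+\tau\Omega)},\qquad\sigma=\frac{\lambda^*}2,\qquad\mu=\frac\sigma5 .
\]
Fix $x^0\in X$. A projected ascent step $y\mapsto y-F^y(x^0,y)$ from $y\in Y$ increases $\tau f$ by at least $\frac{39}{40}\norm{F^y}^2$. Hence $O(1+\tau\Omega/a^2)$ such steps give $y^0\in Y$ with $\norm{F^y(x^0,y^0)}\le a/8$. Choose $T\ge2/\lambda^*$ with $\tau\norm{\nabla_xf(x^0,y^0)}/T\le a/8$.

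Consider $\tilde f(\tilde x,y)=f(\tilde x/T,y)$ on $TX\times Y$, with starting point $(Tx^0,y^0)$. The constants $\ell$ and $\Omega$ remain valid, and the residual $\tilde F$ satisfies
\[
\tilde F^x(Tx,y)=T\big(x-\Pi_X(x-\tau T^{-2}\nabla_xf(x,y))\big),\qquad \tilde F^y(Tx,y)=F^y(x,y),
\]
where $\Pi_X$ is the projection onto $X$. The initial residual has norm at most $a/4$, so the level in \eqref{hyp} is $2\omega(\lambda^*)\le a$. If $\Vert\tilde F(Tx,y)\Vert\le a$, then $\dist(x,X)\le a$ and $\norm{F^y(x,y)}\le a$. At such a point, every shifted Jacobian of the scaled problem is within $1/T$ of a matrix
\[
\diag\big((1+\lambda^*)I-D_{xx},\ I-(D_{yy}+\lambda^*I)(I-M_{yy})\big),
\]
where $D$ and $M$ belong to the original problem at $(x,y)$. The singular values of the first block are at least $\lambda^*$, and those of the second are at least $a-1.05\lambda^*\ge\lambda^*$. Thus \eqref{hyp} holds. Theorem \ref{main}(iii) with tolerance $\epsilon/T$ gives a point with $\Vert\tilde F(Tx,y)\Vert\le\tau\epsilon/T$. By Lemma \ref{lem-scale} applied to each part, $\norm{F_1(x,y)}\le\epsilon$.
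\end{proof}

Nothing is assumed about the minimizing player, and the stationary points of the maximizing player need not be local maximizers or strictly complementary. The roles of the players can be exchanged by taking $\lambda^*<0$.

\subsection{An example}

The following problem satisfies Corollary \ref{cor-band}, although its least squares function has a spurious strict local minimizer and neither player is nondegenerate.

Let $n=m=1$. Choose a smooth function $b$ such that $b'$ has compact support, $-\frac14\le1+b''\le2$, and $y+b'(y)$ has a strict local minimum with positive value at some $y^*$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For large $T>|y^*|$, choose a smooth $\vartheta$ which equals $\pi$ on $[0,2T]$, equals $\pi/2$ on some open interval, vanishes for large arguments, and satisfies $|s\vartheta'(s)|+|s^2\vartheta''(s)|\le1/T$. A sufficiently slowly varying function of $\log s$ has these properties. For small $c>0$, set $\tau=1$ and
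\[
f(z)=\frac c2\operatorname{Re}\big(e^{\mathrm i\vartheta(\norm z)}(x+\mathrm iy)^2\big)+c\,\chi(\norm z/T)\,b(y).
\]
Let $Z$ be a square whose interior contains $q(z)$ for all $z$ in the support of $\vartheta(\norm\cdot)$.

Up to an error $O(1/T)$, the matrix $\nabla^2f/c$ equals $\diag(-1,1+\chi b'')$ for $\norm z\le2T$ and has eigenvalues $\pm1$ elsewhere. On the support of $\vartheta(\norm\cdot)$ we have $D=I$ and $K=\nabla^2f+O(c^2)$. Off this support $M=cI$, so $\kappa_1\le-c$ and $\kappa_2\ge c$. For large $T$ and small $c$ it follows that $\ell\le\frac1{20}$ and
\[
a_-\le-\tfrac34c<-\tfrac12c\le a_+ .
\]
Thus Algorithm \ref{alg2} solves the problem from every starting point in $Z$.

Near $(0,y^*)$, however, $r=\frac{c^2}2\big(x^2+(y+b'(y))^2\big)$. This point is a strict local minimizer with nonzero residual. The smoothing of \cite{QJC} leaves $r$ unchanged near it when the smoothing parameter is small, so the original QNSTR algorithm stops if it is started there. On the annulus where $\vartheta=\pi/2$ we have $f=-cxy$, so each player has stationary points at which its own second derivative vanishes.

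\section{Conclusion}\label{sec5}

The QNSTR iteration can be continued past a spurious stationary point of the least squares function by adding a small multiple of the objective to the merit function. This weakens nonsingularity of the generalized Jacobian to nonsingularity at one unknown shift. It also gives a dimension-free bound of $O(\sigma^{-2}\epsilon^{-2})$ evaluations for objectives with a Lipschitz gradient. We do not know whether the factor $\sigma^{-2}$ is optimal, and we have not tested the algorithm numerically.

\appendix

\section{Proof of Lemma \ref{lem-merit}}\label{appA}

We write $q,F,r,g$ for $q(z),F(z),r(z),g_\lambda(z)$. The gradient of $\frac12\dist(\cdot,X)^2$ is the identity minus the projection onto $X$, and similarly for $Y$. Hence
\begin{equation}\label{gradPhi}
\nabla_w\Phi(w,v)=S(v-\Pi(w)),\qquad\nabla_v\Phi(w,v)=S(w-q(v)).
\end{equation}
From \eqref{def-g} we also have
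\begin{equation}\label{chord}
\hat z-z=\Pi(w)-\Pi(q)-\lambda\mu F,\qquad q(\hat z)-q=\mu S(F-g).
\end{equation}

(i) By \eqref{mv} and \eqref{chord}, there are $D$ and $M$ in the stated sets with
\[
\hat z-z=\mu S(D-\lambda S)F,\qquad q(\hat z)-q=(I-M)(\hat z-z).
\]
Using \eqref{sym} and \eqref{chord}, we obtain
\[
g=F-S(I-M)S(D-\lambda S)F=F-(I-M)^\top(D-\lambda S)F=J_\lambda(D,M)^\top F .
\]
The lengths are $\norm{w-q}=\mu\norm F$ and $\norm{\hat z-z}\le1.1\mu\norm F$. By \eqref{Jnorm}, we also get
\begin{equation}\label{gbound}
\norm g\le1.05(1+|\lambda|)\norm F\le1.2\norm F .
\end{equation}

(ii) Let $(z,\lambda)$ move along a line segment, and denote derivatives with respect to its parameter by a dot. All quantities in \eqref{def-g} and \eqref{def-R} are Lipschitz along the segment. Since $\Phi$ is continuously differentiable, the chain rule holds almost everywhere. By \eqref{gradPhi},
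\[
\nabla\Phi(w,\hat z)=(\theta SF,\ \mu g),\qquad\nabla\Phi(q,z)=(SF,\ 0).
\]
Therefore
\[
\dot R=\frac\theta\mu\inp{SF,\dot w-\dot q}-\theta\langle F,\dot F\rangle+\langle g,\dot{\hat z}+\mu S\dot g\rangle+\dot\lambda\big(\Phi(q,z)+\mu r\big).
\]
The first two terms cancel because $w-q=\mu SF$. Moreover,
\[
\hat z+\mu Sg=w+h(\hat z)=z+e,\qquad\text{where}\quad e:=\mu SF+h(\hat z)-h(z).
\]
We arrive at the identity
\begin{equation}\label{key}
\dot R=\inp{g,\dot z+\dot e}+\dot\lambda\big(\Phi(q,z)+\mu r\big).
\end{equation}

Now keep $\lambda$ fixed. As a function of $z$, the point $w$ has Lipschitz constant at most $1.05^2$. Hence $\hat z$ has Lipschitz constant at most $1.005\cdot1.05+1.05^2<2.2$, and $e$ has Lipschitz constant at most $0.05(1.05+2.2+1)<\frac14$. Since $\mu Sg=z+e-\hat z$, the map $g_\lambda$ is $(4/\mu)$-Lipschitz. Integrating \eqref{key} along $z+ts$ gives
\[
R_\lambda(z+s)-R_\lambda(z)-\inp{g_\lambda(z),s}=\int_0^1\Big(\inp{g_\lambda(z),\dot e}+\inp{g_\lambda(z+ts)-g_\lambda(z),s+\dot e}\Big)\,dt ,
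\]
and the claim follows from $\norm{\dot e}\le\norm s/4$.

(iii) Since $z-q=h(z)$ and $q-\Pi(q)=F-h(z)$,
\[
\Phi(q,z)=\tau f(z)-\tau\inp{\nabla f(z),F}+\tfrac12\inp{SF,F}.
\]
As $p=z-F$ and $\tau\ell\le0.05$, this yields $|\Phi(q,z)-\tau f(p)|\le1.05r$. Keep $z$ fixed and use $\lambda$ as the parameter in \eqref{key}. Then $\dot{\hat z}=-\mu F$, so $\norm{\dot e}\le0.05\mu\norm F$. With \eqref{gbound},
\[
|\dot R-\tau f(p)|\le(1.05+\mu+0.12\mu)\,r\le1.2\,r .
\]
Integration gives the first inequality.

For the second it now suffices to show $|R_0(z)-r|\le5.2\mu r$. Let $\lambda=0$ and $a=\hat z-z$, so that $\norm a\le\mu\norm F$. By \eqref{gradPhi},
\begin{align*}
\big|\Phi(w,z)-\Phi(q,z)-\mu\norm F^2\big|&\le\mu\norm F\int_0^1\norm{\Pi(q+t\mu SF)-\Pi(q)}\,dt\le0.5\mu^2\norm F^2,\\
|\Phi(w,\hat z)-\Phi(w,z)|&\le\norm a\int_0^1\norm{w-q(z+ta)}\,dt\le1.525\mu^2\norm F^2 .
\end{align*}
Also $\frac\mu2\norm g^2\le0.56\mu\norm F^2$ by \eqref{gbound}. Substitution in \eqref{def-R} gives $|R_0(z)-r|\le2.6\mu\norm F^2=5.2\mu r$.

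(iv) We have $F(\hat z)=\theta F+\Pi(w)-\Pi(q(\hat z))$. Together with \eqref{chord}, this gives
\[
G_\lambda(\hat z)-G_\lambda(z)=\Pi(w)-\Pi(q(\hat z))-\lambda\mu g ,
\]
and the right-hand side has norm at most $1.1\mu\norm g$. Lemma \ref{lem-inverse} applies with $t=2\mu\norm F/\sigma$ and $z'=\hat z$, because $1.2\cdot1.1<2$. It yields $\sigma\norm{\hat z-z}\le1.1\mu\norm g$. By \eqref{chord}, $\mu\norm{F-g}\le1.05\norm{\hat z-z}$. Hence
\[
\sigma\norm F\le\sigma\norm g+\sigma\norm{F-g}\le(0.5+1.155)\norm g ,
\]
which proves the claim.\qed

\section{Proof of Theorem \ref{main}}\label{appB}

We first count the iterations of one stage. The argument is the standard one for trust region methods \cite{CGT}, with a relative gradient error as in \cite{Car}.

\begin{lemma}\label{lem-count}
Let $\gamma>0$. If Algorithm \ref{alg1} performs $N$ iterations with $\norm{g_k}>\gamma$ for $0\le k<N$, then
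\[
N\le\frac C\mu\left(\frac{R_\lambda(z_0)-R_\lambda(z_N)}{\gamma^2}+\frac{\norm{F(z_0)}}\gamma\right).
\]
\end{lemma}

\begin{proof}
Assume $N\ge1$. The step of length $\min\{\Delta_k,\norm{g_k}/\Gamma\}$ in the direction $-g_k$ is feasible in \eqref{sub}, so
\begin{equation}\label{cauchy}
-m_k(\alpha_k)\ge\tfrac12\norm{g_k}\min\{\Delta_k,\norm{g_k}/\Gamma\}.
\end{equation}
In particular, $R_\lambda(z_k)$ is nonincreasing. Let $\Lambda=4(\Gamma+5/\mu)$. If $\Delta_k\le\norm{g_k}/\Lambda$, then Lemma \ref{lem-merit}(ii) and \eqref{cauchy} give
\[
|\rho_k-1|\le\frac{\frac14\norm{g_k}\Delta_k+\frac18\Lambda\Delta_k^2}{\frac12\norm{g_k}\Delta_k}\le\frac34 .
\]
Then $\rho_k\ge\zeta_1$ and the radius is not reduced. Since $\Delta_0\ge\norm{g_0}/1.2>\gamma/\Lambda$, it follows that $\Delta_k\ge\beta_1\gamma/\Lambda$ for $0\le k\le N$.

Let $N_1$ be the number of iterations with $\rho_k\ge\zeta_1$. By \eqref{cauchy},
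\[
R_\lambda(z_0)-R_\lambda(z_N)\ge N_1\frac{\zeta_1\beta_1\gamma^2}{2\Lambda}.
\]
The update rule gives $\beta_1\gamma/\Lambda\le\Delta_N\le\Delta_0\beta_2^{N_1}\beta_1^{N-N_1}$. Using $\log t\le t$, we get
\[
(N-N_1)\log\frac1{\beta_1}\le N_1\log\beta_2+\frac{\Lambda\Delta_0}{\beta_1\gamma}.
\]
The last two displays and $\Lambda\le C/\mu$ prove the lemma.
\end{proof}

Next we bound the initial residual. Let $(x^+,y^+)=\Pi(q(z^0))$. Since $z^0\in Z$, the projection inequality and $\tau\ell\le\frac1{20}$ give
\[
\tau f(x^+,y^0)\le\tau f(z^0)-\tfrac{39}{40}\norm{F^x(z^0)}^2,\qquad \tau f(x^0,y^+)\ge\tau f(z^0)+\tfrac{39}{40}\norm{F^y(z^0)}^2 .
\]
Subtracting, we find
\begin{equation}\label{init}
\norm{F(z^0)}^2\le\tfrac{40}{39}\tau\Omega,\qquad\text{and hence}\qquad\omega(\lambda)^2\le4\tau\Omega\ \text{ for every shift }\lambda .
\end{equation}

The following lemma shows that a whole sweep obeys the same order of bound as a single stage.

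\begin{lemma}\label{lem-sweep}
In Algorithm \ref{alg2}, every iterate of a stage with shift $\lambda$ satisfies $\norm{F(z_k)}\le\omega(\lambda)$. A sweep with tolerance $\delta$ ends after at most $C\Omega/(\mu\tau\delta^2\epsilon^2)$ evaluations.
\end{lemma}

\begin{proof}
Adding a constant to $f$ changes each $R_\lambda$ by a constant and does not affect the iterates. We may thus assume $0\le\varsigma f\le\Omega$ on $Z$, where $\varsigma$ is the sign of the sweep. For consecutive shifts $\lambda$ and $\lambda'=\lambda+\varsigma\delta$, Lemma \ref{lem-merit}(iii) gives
\begin{equation}\label{jump}
R_\lambda\ge0.6\,r,\qquad R_{\lambda'}\le R_\lambda+\delta(\tau\Omega+1.2\,r)\le(1+2\delta)R_\lambda+\delta\tau\Omega .
\end{equation}
The first of these inequalities holds for every shift of the sweep. The merit function does not increase within a stage, and $R_0(z^0)\le0.7\norm{F(z^0)}^2$. By induction, all iterates of stage $i$ satisfy
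\[
0.3\norm{F(z_k)}^2\le R_\lambda(z_k)\le(1+2\delta)^i\big(0.7\norm{F(z^0)}^2+i\delta\tau\Omega\big).
\]
Here $i\delta=|\lambda|$ and $(1+2\delta)^i\le\exp(0.2)<1.25$. This proves the first assertion.

The merit values are nonnegative. The sum of the decreases over all stages is therefore at most $R_0(z^0)$ plus the sum of the increases caused by changes of the shift. There are at most $1/(10\delta)$ changes, so by \eqref{init} and \eqref{jump} the total is at most
\[
\tau\Omega+\tfrac1{10}(\tau\Omega+2.4\tau\Omega)\le2\tau\Omega .
\]
Every iteration that is performed has $\norm{g_k}>\gamma:=\delta\tau\epsilon$. By Lemma \ref{lem-count}, each stage is finite. A sweep has at most $1/\delta$ stages. Each iteration, and the start of each stage, evaluates $f$ and $\nabla f$ at no more than two points.

Put $P=\Omega/(\tau\epsilon^2)$. Summing Lemma \ref{lem-count} over the stages, we bound the number of evaluations by
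\[
\frac C\mu\left(\frac{2\tau\Omega}{\gamma^2}+\frac{2\sqrt{\tau\Omega}}{\delta\gamma}\right)+\frac C\delta=\frac{2C(P+\sqrt P)}{\mu\delta^2}+\frac C\delta .
\]
Finally, $\norm{F(z^0)}>\tau\epsilon$ and \eqref{init} imply $P>\frac{39}{40}$, which gives the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Add a constant to $f$ so that $0\le\lambda f\le|\lambda|\Omega$ on $Z$. By Lemma \ref{lem-merit}(iii) and \eqref{init}, $R_\lambda\ge0$ and $R_\lambda(z^0)\le\tau\Omega$. If $\norm{g_0}>\gamma$, then \eqref{gbound} gives $\norm{F(z^0)}/\gamma\le1.2\norm{F(z^0)}^2/\gamma^2$. The iteration bound now follows from Lemma \ref{lem-count} and \eqref{init}.

If the algorithm stops, then $g_k=0$. Otherwise no $g_k$ vanishes, and the iteration bound gives $\liminf_k\norm{g_k}=0$. Suppose that $\norm{g_k}\ge2\gamma>0$ for infinitely many $k$. For such a $k$, let $l>k$ be the first index with $\norm{g_l}\le\gamma$. Lemma \ref{lem-merit}(ii) gives $\norm{z_l-z_k}\ge\mu\gamma/4$. By the acceptance rule and \eqref{cauchy},
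\[
R_\lambda(z_k)-R_\lambda(z_l)\ge\frac{\eta\gamma}2\sum_{i=k}^{l-1}\min\Big\{\norm{z_{i+1}-z_i},\frac\gamma\Gamma\Big\}\ge\frac{\eta\gamma}2\min\Big\{\frac{\mu\gamma}4,\frac\gamma\Gamma\Big\}.
\]
This contradicts the convergence of $R_\lambda(z_k)$. Thus $\norm{g_k}\to0$.

For (ii) and (iii), note that any point returned by Algorithm \ref{alg2} is an $\epsilon$-first-order stationary point, by Lemma \ref{lem-scale}. Given $\lambda^*$ and $\sigma\in(0,1]$, consider the first $j$ with $\delta=2^{-j}/10\le\sigma/4$. Then $\delta\ge\sigma/10$. One of the two sweeps with this index contains a shift $\lambda$ with
\[
|\lambda|\le|\lambda^*|,\qquad|\lambda-\lambda^*|\le\delta .
\]
By Lemma \ref{lem-sweep}, the algorithm either returns earlier or reaches this stage. The stage is finite, and its iterates satisfy $\norm{F(z_k)}\le\omega(\lambda^*)$. It suffices to show that it cannot stall.

(ii) The set $A=\{z:\tau\epsilon\le\norm{F(z)}\le\omega(\lambda^*)\}$ is compact. We claim that there are $\sigma\in(0,1]$ and $t>0$ such that
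\[
\Vert J_{\lambda^*}(D,M)^\top F(z)\Vert\ge\sigma\norm{F(z)}
\]
for all $z\in A$, $D\in\co\partial\Pi(q(z)+tB)$ and $M\in\co\partial h(z+tB)$, where $B$ is the closed unit ball. Otherwise, take counterexamples with $\sigma,t\to0$ and pass to a convergent subsequence. By upper semicontinuity and convexity, the limit gives $z\in A$ and $J\in\J_{\lambda^*}(z)$ with $J^\top F(z)=0$, contrary to the assumption.

If $1.1\mu\,\omega(\lambda^*)\le t$, then Lemma \ref{lem-merit}(i) and \eqref{Jnorm} give
\[
\norm{g_\lambda(z)}\ge(\sigma-1.05\delta)\norm{F(z)}>\delta\norm{F(z)}\qquad\text{for all }z\in A .
\]
Hence the stage cannot stall.

(iii) Let $z_k$ be an iterate of the stage with $F(z_k)\ne0$, and let $\norm{u-z_k}<4\mu\norm{F(z_k)}/\sigma$. Since $F$ is $1.05$-Lipschitz, $\norm{F(u)}\le(1+5\mu/\sigma)\omega(\lambda^*)$. By \eqref{hyp} and \eqref{Jnorm},
\[
\sigma_{\min}(\J_\lambda(u))\ge\sigma-1.05\delta\ge\sigma/2 .
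\]
Lemma \ref{lem-merit}(iv), with $\sigma/2$ in place of $\sigma$, gives $\norm{g_k}>\frac\sigma4\norm{F(z_k)}\ge\delta\norm{F(z_k)}$. Again the stage cannot stall. The bounds of Lemma \ref{lem-sweep} for the sweeps up to index $j$ form a geometric series. Since $\delta\ge\sigma/10$, their sum is at most $C\Omega/(\mu\tau\sigma^2\epsilon^2)$.
\end{proof}

\end{document}
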